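# OPTIMAL CUMULATIVE-VARIANCE ADAPTATION FOR DECENTRALIZED STORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The noise that a decentralized method encounters can be measured by $\mathcal V_T$, the expected variance accumulated along its first $T$ iterates. Without knowledge of the problem constants, an expected gradient norm of $\widetilde O((1+\mathcal V_T^{1/4})/\sqrt T)$ is known under mean-square smoothness and almost surely bounded noise. We give a decentralized STORM method with randomized restarts whose expected *squared* gradient norm is $O((1+\mathcal V_T^{1/3})/T)$ under bounded variance. For the gradient norm, this lowers the exponent of $\mathcal V_T$ from $1/4$ to $1/6$ and removes the logarithm. If the number of nodes $n$ is known, the leading term is $(\mathcal V_T/n^2)^{1/3}/T$, with a coefficient independent of the graph and of data heterogeneity. If the variance is only assumed finite at the initial point, the same method attains $O((1+\mathcal V_T^{1/2})/T)$. Each exponent is optimal in its class. The method needs no smoothness constant, noise level, spectral gap, or horizon.

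## 1 INTRODUCTION

In decentralized learning, nodes minimize the average of their losses by sampling local gradients and exchanging messages with neighbors (Lian et al., 2017). The sampling noise depends on the current model, and neither its size nor the smoothness constant is normally known.

Anonymous (2026) proposed to measure this noise by the cumulative expected conditional variance $\mathcal V_T$. For a method with fixed hyperparameters, and assuming almost surely bounded noise, that paper proves

$$
\mathbb E\|\nabla F(x^I_{\hat t})\|\le \frac{C_\star}{\sqrt T}\,(1+\mathcal V_T^{1/4})\sqrt{\log(2+\sqrt{\mathcal V_T})} \tag{1}
$$

at a uniformly chosen local iterate. Under persistent noise this is the $T^{-1/4}$ rate of SGD, although mean-square smoothness permits $T^{-1/3}$. The factor $C_\star$ also depends on the network and on the almost-sure noise bound. This raises a question: *What is the best dependence on $\mathcal V_T$ that a decentralized method can attain without knowing the problem constants, and which noise assumptions does it need?*

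The $T^{-1/3}$ rate is known for tuned decentralized methods (Xin et al., 2021) and for parameter-free centralized methods (Jiang, 2026). These guarantees use a uniform variance bound, so they do not improve when the trajectory enters a region of low noise.

Two difficulties arise. First, the stepsize should respond to the *average* noise in the network, whereas the max-envelope behind (1) reports the *largest* local budget. Second, unbounded noise can hide in rare samples. Until one is drawn, the oracle can appear noiseless while returning biased directions. Our method, *Randomized-Restart Decentralized STORM*, handles both. We make the following contributions.

- **Randomized coordination.** Each node requests a restart with probability proportional to its current noise proxy or direction energy. These probabilities add across nodes, so a max-envelope enforces budgets on network-wide sums.
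- **Improved cumulative-variance convergence.** Under bounded variance we prove the squared-gradient rate $O((1+\mathcal V_T^{1/3})/T)$, with linear speedup in the leading term. The same theorem covers unbounded and affine variance. The output rule and the three queries per update are those of (1).
- **Optimal exponents.** For the gradient norm, the best exponent of $\mathcal V_T$ is $1/6$ under bounded variance and $1/4$ without it. One algorithm attains both.

## 2 RELATED WORK

### 2.1 Decentralized Variance Reduction and Gradient Tracking

GT-STORM (Zhang et al., 2021) and GT-HSGD (Xin et al., 2021) combine gradient tracking (Qu & Li, 2018) with recursive momentum (Cutkosky & Orabona, 2019). With tuned parameters and bounded variance, GT-HSGD needs $O(n^{-1}\varepsilon^{-3})$ queries per node for small $\varepsilon$. Arjevani et al. (2023) prove the corresponding oracle lower bound.

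### 2.2 Adaptive Decentralized Optimization

D-NASA attains a $T^{-1/4}$ rate without knowing the smoothness constant or spectral gap (Li et al., 2025). The closest work is Anonymous (2026). We take from it the quantity $\mathcal V_T$ and the idea of combining a two-sample proxy with a neighbor max-envelope. We replace its continuously varying scales by discrete levels and restarts.

### 2.3 Noise Adaptivity and Recursive Gradient Estimation

STORM+ (Levy et al., 2021) and META-STORM (Liu et al., 2022) adapt to a uniform noise level under almost-sure boundedness conditions. META-STORM already uses a two-sample proxy. Ada-STORM obtains $O(T^{-1/3})$ under bounded variance, with restarts from the initial point (Jiang et al., 2024). Jiang et al. (2026) obtain the noisy and noiseless rates together by validating several candidates.

The strongest centralized result we know is Jiang (2026). It nearly matches the tuned complexity for the squared gradient norm of a validated output, assuming uniformly bounded noise moments. Our refresh schedule $1/\min\{a,h\}$ also appears there. Fazla et al. (2026) and Upadhyay et al. (2026) study worst-case complexity when the variance grows quadratically with distance. To our knowledge, the $\mathcal V_T^{1/3}$ guarantee under bounded variance is new even for one node.

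## 3 PRELIMINARIES

### 3.1 Problem Formulation and Notation

The nodes $i\in[n]$ minimize $F=\frac1n\sum_i f_i$ over $\mathbb R^p$. Each $f_i$ is differentiable and is accessed through an oracle $g_i(x;\xi)$ with $\xi\sim\mathcal D_i$. For a node-indexed family $y=(y^i)$, write

$$
\bar y=\frac1n\sum_i y^i,\qquad |y|^2=\frac1n\sum_i\|y^i\|^2 .
$$

Let $\delta_i(x;\xi)=g_i(x;\xi)-\nabla f_i(x)$ and $\varsigma_i^2(x)=\mathbb E\|\delta_i(x;\xi)\|^2$. The symbol $\lesssim$ hides only absolute numerical constants.

### 3.2 Assumptions

**Assumption 3.1** (Mean-square smoothness). Each oracle is jointly measurable, can be evaluated at two points with one sample, and satisfies $\mathbb E\|g_i(x;\xi)-g_i(y;\xi)\|^2\le L^2\|x-y\|^2$ for all $x,y$.

**Assumption 3.2** (Unbiased sampling and finite initial variance). Fresh samples are independent of one another and of the past. We have $\mathbb E g_i(x;\xi)=\nabla f_i(x)$ for all $x$, and $\sigma_0:=\max_i\varsigma_i(x_0)<\infty$.

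**Assumption 3.3** (Objective and initialization). The nodes share a deterministic initial point $x_0$, and $\Delta_0:=F(x_0)-\inf F<\infty$.

**Assumption 3.4** (Synchronous network). The matrix $W$ is nonnegative, symmetric, and doubly stochastic, with $\rho:=\|W-J\|_2<1$, where $J=\mathbf 1\mathbf 1^\top/n$. In each round node $i$ hears from $\mathcal N_i^+=\{i\}\cup\{j:W_{ij}>0\}$.

Let $d=\max\{1,d_G\}$, where $d_G$ is the diameter of this graph, and let $H_0=\frac1n\sum_i\|\nabla f_i(x_0)-\nabla F(x_0)\|^2$.

These are the assumptions behind (1), with the condition $\|\delta_i\|\le K$ replaced by $\sigma_0<\infty$. They imply that $f_i$ and $F$ are $L$-smooth. Centering does not increase a second moment, so they also give

$$
\mathbb E\|\delta_i(x;\xi)-\delta_i(y;\xi)\|^2\le L^2\|x-y\|^2,\qquad |\varsigma_i(x)-\varsigma_i(y)|\le L\|x-y\|. \tag{2}
$$

### 3.3 Cumulative Variance and Stationarity

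For $\sigma\ge0$, define the cumulative variance in excess of $\sigma$ by

$$
\mathcal V_T(\sigma)=\sum_{t=1}^T\mathbb E\,\frac1n\sum_i\big(\varsigma_i(x_t^i)-\sigma\big)_+^2,\qquad \mathcal V_T:=\mathcal V_T(0).
$$

Always $\mathcal V_T(\sigma)\le\mathcal V_T$, and $\mathcal V_T(\sigma)=0$ if all variances are at most $\sigma^2$. We will bound

$$
\mathcal G_T=\sum_{t=0}^{T}\mathbb E\,\frac1n\sum_i\|\nabla F(x_t^i)\|^2 .
$$

If $(\hat t,I)$ is uniform on $\{0,\dots,T-1\}\times[n]$ and independent of the run, then

$$
\big(\mathbb E\|\nabla F(x_{\hat t}^I)\|\big)^2\le\mathbb E\|\nabla F(x_{\hat t}^I)\|^2\le \mathcal G_T/T. \tag{3}
$$

## 4 ALGORITHM

### 4.1 Method Overview

Each node runs STORM with gradient tracking at a *level* $v=(k,l)\in\{0,1,\dots\}^2$. The index $k$ responds to noise, and $l$ responds to large update directions. Levels are ordered lexicographically. Fix $\eta,s_0>0$ and an integer $m\ge1$, and set

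$$
\alpha_v=\frac{\eta}{s_0\,2^k4^l},\qquad h_v=m4^k,\qquad A_v=m^3s_0^2\,8^k,\qquad D_v=ms_0^2\,2^k8^l. \tag{4}
$$

These are the stepsize, the estimator memory, the noise threshold, and the direction threshold. Every $m$ is allowed, and $m=n$ gives linear speedup.

### 4.2 Randomized Alarms

After an update, node $i$ has a variance proxy $z_t^i$ and a direction $w_t^i$. It raises a *noise alarm* with probability $\min\{1,z_t^i/A_v\}$ and a *direction alarm* with probability $\min\{1,\|w_t^i\|^2/D_v\}$. Each alarm uses its own fresh uniform random variable. An alarm proposes a higher level.

### 4.3 Neighbor Max-Envelope and Restarts

A node adopts the highest level proposed in its neighborhood. When its level changes, it restarts from the *blank state*

$$
(x,u,w,a)=(x_0,0,0,0).
$$

The four entries are the model, the estimator, the tracker, and the node's age at its level. Neighbors at lower levels are also treated as blank, so no node waits for a restart to cross the graph. Mixing uses the lazy matrix $\widetilde W=(\mathrm{Id}+W)/2$.

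### 4.4 Complete Procedure and Costs

**Algorithm 1: Randomized-Restart Decentralized STORM**

*Initialize* every node in the blank state, with $v_0^i=Q_0^i=(0,0)$. For $t=1,2,\dots$, each node $i$ does the following.

1. Receive $(Q_{t-1}^j,v_{t-1}^j,x_{t-1}^j,w_{t-1}^j)$ from the neighbors. Set $v=(k,l)=v_t^i=\max_{j\in\mathcal N_i^+}Q_{t-1}^j$.
2. For $j\in\mathcal N_i^+$, let $(\hat x^j,\hat u^j,\hat w^j,\hat a^j)$ denote the state of $j$ at time $t-1$ if $v_{t-1}^j=v$, and the blank state otherwise.
3. Set $x_t^i=\sum_j\widetilde W_{ij}\hat x^j-\alpha_v\hat w^i$, $\;a_t^i=\hat a^i+1$, and $\beta_t^i=1/\min\{a_t^i,h_v\}$.
4. Draw fresh samples $\xi_t^i,\xi_t^{i\prime}$ and compute
$$
\begin{aligned}
u_t^i&=g_i(x_t^i;\xi_t^i)+(1-\beta_t^i)\big(\hat u^i-g_i(\hat x^i;\xi_t^i)\big),\\
w_t^i&=\textstyle\sum_j\widetilde W_{ij}\hat w^j+u_t^i-\hat u^i,\\
z_t^i&=\tfrac12\|g_i(x_t^i;\xi_t^i)-g_i(x_t^i;\xi_t^{i\prime})\|^2 .
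\end{aligned}
$$
5. Draw both alarms. Set $Q_t^i=(k+1,0)$ after a noise alarm, $Q_t^i=(k,l+1)$ after a direction alarm alone, and $Q_t^i=v$ otherwise.

*Output* $x^I_{\hat t}$ when stopped after $T$ updates.

An update costs each node three gradient queries, two samples, and one neighbor exchange. A message contains two vectors and four integers.

## 5 CONVERGENCE ANALYSIS

### 5.1 Cumulative-Variance-Adaptive Convergence

The following constants do not depend on $T$:

$$
\mu=\frac mn,\qquad \kappa=1+\mu+\frac{\Delta_0}{\mu\eta s_0}+\frac{L\eta}{s_0},\qquad \Lambda=md^3+\frac{\kappa d}{(1-\rho)^2},
$$

$$
R_\sigma=\Lambda\big(\sigma^2+H_0+L\Delta_0+s_0^2+L^2\eta^2\big),\qquad C_\sigma=\kappa^3\mu s_0^2+R_\sigma\log^3\frac{2R_\sigma}{\mu s_0^2}.
$$

**Theorem 1** (Cumulative-variance-adaptive convergence). *Let Assumptions 3.1–3.4 hold, and run Algorithm 1 with any $\eta,s_0>0$ and any integer $m\ge1$. For every $T\ge1$ and every $\sigma\ge\sigma_0$,*

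$$
\boxed{\;\mathcal G_T\;\lesssim\;\kappa^3s_0^{4/3}\Big(\frac{\mathcal V_T}{n^2}\Big)^{1/3}+C_\sigma+\Lambda L\eta\sqrt{\mu\,\mathcal V_T(\sigma)}\;} \tag{5}
$$

The number $\sigma$ belongs only to the analysis and can be optimized for each $T$. Under the assumptions of (1), the choice $\sigma=K$ removes the last term. Then (3) gives

$$
\mathbb E\|\nabla F(x_{\hat t}^I)\|=O\big((1+\mathcal V_T^{1/6})/\sqrt T\big).
$$

For $m=n$, the coefficient $\kappa^3s_0^{4/3}$ does not involve $n$, $\rho$, $d_G$, $H_0$, or the noise.

### 5.2 Noise-Regime Rates and Query Complexity

**Corollary 1** (Noise regimes). *In the setting of Theorem 1, the following hold with the same hyperparameters.*

1. *If $\sup_{i,x}\varsigma_i(x)<\infty$, then $\mathbb E\|\nabla F(x_{\hat t}^I)\|^2=O((1+\mathcal V_T^{1/3})/T)$.*
2. *With no further assumption, $\mathbb E\|\nabla F(x_{\hat t}^I)\|^2=O((1+\mathcal V_T^{1/2})/T)$.*
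3. *If $\sup_T\mathcal V_T<\infty$, this rate is $O(1/T)$, and $\nabla F(x_t^i)\to0$ almost surely at every node.*
4. *If $\varsigma_i(x)\le\sigma+B\|\nabla F(x)\|$ for all $i,x$, then for some $C$ independent of $T$,*
$$
\mathbb E\|\nabla F(x_{\hat t}^I)\|^2\lesssim\kappa^3\Big(\frac{s_0^2\,\sigma}{nT}\Big)^{2/3}+\frac CT .
$$

The table compares bounds on the expected gradient norm, taking $m=n$.

| Regime | Bound (1), with bounded noise | Algorithm 1 |
|---|---|---|
| Variance at most $\sigma^2$ | $\widetilde O(T^{-1/2}+\sqrt\sigma\,T^{-1/4})$ | $O(T^{-1/2}+(\sigma/(nT))^{1/3})$ |
| Bounded variance, $\mathcal V_T=O(T^r)$, $0<r\le1$ | $\widetilde O(T^{-1/2+r/4})$ | $O(T^{-1/2+r/6})$ |
| Bounded cumulative variance | $O(T^{-1/2})$ | $O(T^{-1/2})$ |
| No uniform noise bound | Not covered | $O((1+\mathcal V_T^{1/4})/\sqrt T)$ |

In the first regime, $O(\varepsilon^{-2}+\sigma n^{-1}\varepsilon^{-3})$ queries per node give $\mathbb E\|\nabla F(x_{\hat t}^I)\|^2\le\varepsilon^2$. Bound (1) needs $\widetilde O(\varepsilon^{-2}+\sigma^2\varepsilon^{-4})$ queries for the weaker first-moment criterion.

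### 5.3 Optimality of the Exponents

Call a method *admissible* if each node draws two fresh samples per round and evaluates each at no more than two points chosen before the draw. Communication, internal randomness, and the output $x_{\rm out}$ are unrestricted, and the method may know $T$.

**Theorem 2** (Lower bounds). *Fix a network and an admissible method.*

*(a) Let $L,\Delta>0$ and $0<V\le L\Delta n^2T^3$. In sufficiently high dimension there is an instance with mean-square smoothness constant $L$, gap $\Delta_0\le\Delta$, and variance at most $V/T$, on which $\mathcal V_T\le V$ and*
$$
\big(\mathbb E\|\nabla F(x_{\rm out})\|\big)^2\gtrsim (L\Delta)^{2/3}(V/n^2)^{1/3}/T .
$$

*(b) Let $C,a>0$. Suppose $\mathbb E\|\nabla F(x_{\rm out})\|\le C(1+\mathcal V_T^a)/\sqrt T$ for all $T$ and all one-dimensional instances of Assumptions 3.1–3.4 with $L=2$, $\Delta_0\le1$, and $H_0=\sigma_0=0$. Then $a\ge1/4$.*

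Part (a) is a reduction to Arjevani et al. (2023). It shows that the first term of (5) has the optimal powers of $\mathcal V_T$ and $n$. The choice $m=n$, $s_0^2=L\Delta_0$, $\eta=s_0/L$ gives $\kappa=4$, and that term then matches the lower bound up to an absolute constant. Part (b) shows that the last term of (5) cannot be dropped or given a smaller exponent.

### 5.4 Proof Overview

**1. Reduce to one level.** Regard nodes that have not yet reached a level as blank. The usual tracking recursions then hold exactly while a restart spreads. The alarm probabilities bound the expected direction energy spent at that level (Lemmas A.1–A.3).

**2. Control the noise before an alarm.** Samples that raise no alarm are biased. Their squared bias is at most the variance times the alarm probability, and these probabilities have expected sum at most one. The total squared bias therefore costs one peak variance per level (Lemmas A.4–A.7).

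**3. Sum over levels.** Descent bounds the main cost of level $(k,l)$ by a multiple of $2^k4^l$, while the direction threshold grows as $2^k8^l$. Large $l$ is therefore unlikely. The noise index reaches $k$ with probability $O(\mathcal V_T/8^k)$, and summing $2^k$ against this tail gives $\mathcal V_T^{1/3}$.

## 6 CONCLUSION

Randomized restarts let a decentralized method attain the optimal exponent of cumulative variance, with or without a uniform variance bound. The guarantee controls the sum of squared gradients over all local iterates and has no logarithmic factor in $T$. The results are theoretical, and we report no experiments.

## A COMPLETE CONVERGENCE ANALYSIS

### A.1 Notation and Preliminaries

Fix $T$ and $\sigma\ge\sigma_0$. Let $\mathcal F_t$ contain all samples and alarms through round $t$, and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. The variables $v_t^i,x_t^i,a_t^i,\beta_t^i$ are $\mathcal F_{t-1}$-measurable, and $\mathbb E_{t-1}z_t^i=\varsigma_i^2(x_t^i)$. Put

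$$
\omega=\frac{1-\rho}2,\qquad G_{\rm init}^2=\frac1n\sum_i\|\nabla f_i(x_0)\|^2=H_0+\|\nabla F(x_0)\|^2\le H_0+2L\Delta_0 .
$$

The eigenvalues of $\widetilde W$ lie in $[0,1]$, and $\|\widetilde W-J\|_2\le1-\omega$. We repeatedly use Young's convolution inequality $\|c*y\|_{\ell^2}\le\|c\|_{\ell^1}\|y\|_{\ell^2}$.

**Phases.** Let $v_t^*=\max_iv_t^i$. Since $v_{t+1}^i\ge Q_t^j\ge v_t^j$ for $j\in\mathcal N_i^+$, levels never decrease, and

$$
v_{t+1}^*=\max_iQ_t^i,\qquad \min_iv_{t+d}^i\ge v_t^*. \tag{A.1}
$$

The *phase* of level $v$ is $I_v=\{1\le t\le T:v_t^*=v\}$. When it is nonempty, it is an interval $\{\tau_0+1,\dots,\tau\}$. Write $\mathbf 1_v=\mathbf 1\{I_v\ne\emptyset\}$ and $q_v=\mathbb E\mathbf 1_v$. Only levels with $k+l\le T$ can occur.

Node $i$ is *active* at $t\in I_v$ if $v_t^i=v$. It then stays active for the rest of the phase. By (A.1), at most $d$ rounds of a phase have an inactive node.

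**Views.** The *level-$v$ view* of node $i$ at time $t$ is its state if $v_t^i=v$, and the blank state otherwise. Once $v$ is fixed, $(y_t^i,u_t^i,w_t^i,a_t^i)$ denotes this view, and we drop the subscript from $\alpha,h,A,D,q$. All level-$v$ views are blank up to time $\tau_0$.

**Alarm indicators.** For fixed $v$, define indicators $\chi_t\ge\theta_t\ge\psi_t$ as follows:

- $\chi_t=1$ if $t\in I_v$;
- $\theta_t=1$ if, in addition, no active node raises a noise alarm at time $t$;
- $\psi_t=1$ if, in addition, no active node raises a direction alarm at time $t$.

The variable $\chi_t$ is $\mathcal F_{t-1}$-measurable. An alarm at an active node ends the phase. Hence $\theta_t=\psi_t=1$ for $\tau_0<t<\tau$, and

$$
\sum_t(\chi_t-\theta_t)\le\mathbf 1_v,\qquad\sum_t(\theta_t-\psi_t)\le\mathbf 1_v. \tag{A.2}
$$

Finally, let $G_t=\nabla F(\bar y_t)$ and $C_t=|y_t-\bar y_t|^2$, and define

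$$
S=\alpha^2\sum_{\tau_0<t<\tau}|w_t|^2,\qquad M=\frac1n\sum_i\max_{t\in I_v}\varsigma_i^2(y_t^i),
$$

$$
\Gamma=\sum_{t\in I_v}\|G_t\|^2,\qquad\mathcal E=\sum_t\theta_t\|\bar u_t-G_t\|^2 .
$$

All four are zero when the phase is empty.

### A.2 Auxiliary Lemmas

**Lemma A.1** (Recursions during a restart). *If $t\ge1$ and $v_t^i\le v$, the level-$v$ views satisfy*

$$
y_t^i=(\widetilde Wy_{t-1})^i-\alpha w_{t-1}^i,\qquad w_t^i=(\widetilde Ww_{t-1})^i+u_t^i-u_{t-1}^i, \tag{A.3}
$$

*and, almost surely,*

$$
\|y_t^i-(\widetilde W^{t-s}y_s)^i\|\le(t-s)\sqrt m\,\eta\qquad(0\le s\le t). \tag{A.4}
$$

*Proof.* If $v_t^i=v$, the hatted variables in Algorithm 1 are the views at time $t-1$, which gives (A.3). If $v_t^i<v$, then $v_{t-1}^j<v$ for all $j\in\mathcal N_i^+$. Every view in (A.3) is then blank, and both identities hold.

Suppose the view $w_{t-1}^i$ is nonzero. Then $v_{t-1}^i=v$. Since $Q_{t-1}^i\le v_t^i\le v$, node $i$ raised no alarm at time $t-1$, so $\|w_{t-1}^i\|^2\le D$ almost surely. Also $\alpha^2D=m\eta^22^{-k-l}\le m\eta^2$. Thus the step in (A.3) has length at most $\sqrt m\,\eta$. Every $j\in\mathcal N_i^+$ has $v_{t-1}^j\le v$, so (A.4) follows by induction on $t$. ∎

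During the phase of $v$, (A.3) holds at every node, so $\bar w_t=\bar u_t$. Taking $s=0$ in (A.4) gives $\|x_t^i-x_0\|\le t\sqrt m\,\eta$. By (2), all estimators and trackers are then square integrable, and every expectation below is finite.

**Lemma A.2** (Alarm budgets). *For $v=(k,l)$,*

$$
\mathbb ES\le\mu\eta^22^{-k-l}q,\qquad q_{(k,l+1)}\le\frac nD\,\mathbb E\sum_t\theta_t|w_t|^2. \tag{A.5}
$$

*Let $p_k$ be the probability that $I_{(k,l)}\neq\emptyset$ for some $l$. For $k\ge1$,*

$$
p_k\le\frac{n\mathcal V_T}{m^3s_0^2\,8^{k-1}}. \tag{A.6}
$$

*Proof.* For numbers $b_i\ge0$, put $b=\sum_ib_i$ and $\Pi=\prod_i(1-b_i)_+$. Then

$$
b\,\Pi\le1-\Pi\le b. \tag{A.7}
$$

The first inequality holds because $(1+b)\Pi\le(1+b)e^{-b}\le1$. The second is the union bound.

Condition on everything through round $t$ except the direction alarms of that round. Apply (A.7) with $b_i=\|w_t^i\|^2/D$, which vanishes at inactive nodes. This gives

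$$
\frac nD\,\mathbb E\big[\psi_t|w_t|^2\big]\le\mathbb E[\theta_t-\psi_t]\le\frac nD\,\mathbb E\big[\theta_t|w_t|^2\big]. \tag{A.8}
$$

Summing the left inequality and using (A.2) gives $\mathbb ES\le\alpha^2Dq/n$, which is the first claim.

Next suppose that $v^+=(k,l+1)$ has a nonempty phase. Let $s<T$ be the first time at which some node $i$ has $Q_s^i=v^+$. No node has level $v^+$ at or before time $s$. Hence node $i$ has level $v$ and raises a direction alarm at time $s$, and the phase of $v^+$ starts after $s$.

Since $v^+$ is the successor of $v$, it follows that $v_s^*=v$ and $v_{s+1}^*=v^+$. A noise alarm at an active node would have given $v_{s+1}^*\ge(k+1,0)>v^+$. Therefore $\theta_s-\psi_s=1$. Summing the right inequality of (A.8) proves the second claim.

A level with first coordinate $k\ge1$ requires an earlier noise alarm at a node with first coordinate $k-1$. By the union bound, this has probability at most $\sum_{t\le T}\sum_i\mathbb Ez_t^i/(m^3s_0^28^{k-1})$, which is (A.6). ∎

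**Lemma A.3** (Consensus and model motion). *Almost surely,*

$$
\sum_{t\in I_v}C_t\le S/\omega^2,\qquad\sum_{t\in I_v}|y_t-y_{t-1}|^2\le4S .
$$

*Proof.* Set $w_s=0$ for $s\le\tau_0$. For $t\in I_v$, (A.3) gives $y_t-x_0=-\alpha\sum_{r\ge0}\widetilde W^rw_{t-1-r}$. On the disagreement subspace this kernel has $\ell^1$ norm at most $1/\omega$, which proves the first bound. Moreover,

$$
y_t-y_{t-1}=-\alpha\Big(w_{t-1}-\sum_{r\ge1}(\mathrm{Id}-\widetilde W)\widetilde W^{r-1}w_{t-1-r}\Big).
$$

On an eigenspace with eigenvalue $\lambda\in[0,1]$, this kernel has $\ell^1$ norm $1+\sum_{r\ge1}(1-\lambda)\lambda^{r-1}\le2$. Apply Young's inequality on each eigenspace and add the results. ∎

The second bound does not involve $\rho$. This keeps the network out of the leading term of (5).

**Lemma A.4** (Peak variance). $\;\mathbb EM\le2\sigma^2q+8L\sqrt{\mathcal V_T(\sigma)\,\mathbb ES}$.

*Proof.* Let $o_t^i=(\varsigma_i(y_t^i)-\sigma)_+$. It vanishes at blank views because $\sigma\ge\sigma_0$. Hence $o_{\tau_0}^i=0$ and $\mathbb E\sum_{t\in I_v}|o_t|^2\le\mathcal V_T(\sigma)$. By (2),

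$$
(o_t^i)^2-(o_{t-1}^i)^2\le2o_t^i(o_t^i-o_{t-1}^i)\le2Lo_t^i\|y_t^i-y_{t-1}^i\| .
$$

Telescoping gives $\max_{t\in I_v}(o_t^i)^2\le2L\sum_{t\in I_v}o_t^i\|y_t^i-y_{t-1}^i\|$. By Cauchy–Schwarz and Lemma A.3, the node average of the right side has expectation at most $4L\sqrt{\mathcal V_T(\sigma)\mathbb ES}$. Finally, use $\varsigma_i^2(y_t^i)\le2\sigma^2+2(o_t^i)^2$. ∎

Let $\delta_t^i=\delta_i(y_t^i;\xi_t^i)$ if $t\in I_v$ and $i$ is active, and let $\delta_t^i=0$ otherwise. Define the $\mathcal F_{t-1}$-measurable variables

$$
\pi_t=\mathbb E_{t-1}[\chi_t-\theta_t],\qquad\nu_t=\frac{\chi_t}n\sum_i\varsigma_i^2(y_t^i).
$$

Since $\nu_t\le M$, (A.2) gives

$$
\mathbb E\sum_t\pi_t\le q,\qquad\mathbb E\sum_t\pi_t\nu_t=\mathbb E\sum_t(\chi_t-\theta_t)\nu_t\le\mathbb EM. \tag{A.9}
$$

**Lemma A.5** (Noise before an alarm). *Let $Z_t=\frac1n\sum_{i\in\mathcal A}\delta_t^i$, where $\mathcal A$ is any $\mathcal F_{t-1}$-measurable set of active nodes. Then*

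$$
\mathbb E_{t-1}\big[\theta_t|\delta_t|^2\big]\le\pi_t\Big(\frac{4A}n+2\nu_t\Big),\qquad
\mathbb E_{t-1}\big[\theta_t\|Z_t\|^2\big]\le\frac{\pi_t}n\Big(\frac{4A}n+2\nu_t\Big),
$$

$$
\big\|\mathbb E_{t-1}[\theta_tZ_t]\big\|^2\le\frac{\pi_t\nu_t}n .
$$

*Proof.* We first prove a general inequality. Let $X,X'$ be independent copies of a centered, square-integrable vector, and let $\theta\in\{0,1\}$ depend on them arbitrarily. Put $\lambda=\mathbb E[\theta\mid X]$. Since $\mathbb E[X'\mid X]=0$,

$$
\lambda X=\mathbb E[\theta(X-X')\mid X]+\mathbb E[(\theta-\lambda)X'\mid X].
$$

Conditional Cauchy–Schwarz gives

$$
\lambda^2\|X\|^2\le2\lambda\,\mathbb E[\theta\|X-X'\|^2\mid X]+2\lambda(1-\lambda)\,\mathbb E\|X\|^2 .
$$

Divide by $\lambda$ where it is positive and take expectations:

$$
\mathbb E[\theta\|X\|^2]\le2\,\mathbb E[\theta\|X-X'\|^2]+2\,\mathbb P(\theta=0)\,\mathbb E\|X\|^2. \tag{A.10}
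$$

Now condition on $\mathcal F_{t-1}$ and assume $\chi_t=1$, since otherwise all terms vanish. Primes denote quantities computed from the second samples. Given all the samples, $\theta_t=1$ with probability $\prod_{i\text{ active}}(1-z_t^i/A)_+$. By (A.7),

$$
\mathbb E_{t-1}\Big[\theta_t\sum_{i\text{ active}}z_t^i\Big]\le A\pi_t .
$$

At active nodes $\|\delta_t^i-\delta_t^{i\prime}\|^2=2z_t^i$. Also $\mathbb E_{t-1}|\delta_t|^2\le\nu_t$. Applying (A.10) to $\delta_t$ in the norm $|\cdot|$ proves the first claim.

The differences $\delta_t^i-\delta_t^{i\prime}$ are independent and symmetric, and the probability of $\theta_t=1$ depends only on their norms. Their cross terms therefore vanish even after weighting by $\theta_t$, so

$$
\mathbb E_{t-1}[\theta_t\|Z_t-Z_t'\|^2]\le2A\pi_t/n^2 .
$$

Since $\mathbb E_{t-1}\|Z_t\|^2\le\nu_t/n$, (A.10) proves the second claim. The third follows from $\mathbb E_{t-1}[\theta_tZ_t]=-\mathbb E_{t-1}[(1-\theta_t)Z_t]$ and Cauchy–Schwarz. ∎

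Let $e_t^i=u_t^i-\nabla f_i(y_t^i)$ at active nodes, and let $e_t^i=0$ at blank views. At an active node, the estimator update reads

$$
e_t^i=(1-\beta_t^i)e_{t-1}^i+\zeta_t^i,\qquad\zeta_t^i=\beta_t^i\delta_t^i+(1-\beta_t^i)\varphi_t^i, \tag{A.11}
$$

where $\varphi_t^i=\delta_i(y_t^i;\xi_t^i)-\delta_i(y_{t-1}^i;\xi_t^i)$. Set $\varphi_t^i=\zeta_t^i=0$ unless $t\in I_v$ and $i$ is active. By (2) and Lemma A.3,

$$
\mathbb E\sum_t|\varphi_t|^2\le4L^2\,\mathbb ES. \tag{A.12}
$$

**Lemma A.6** (Estimation budget).

$$
\mathbb E\mathcal E\lesssim\Big(\frac A{hn^2}+dG_{\rm init}^2\Big)q+L^2\Big(\frac hn+\frac1{\omega^2}\Big)\mathbb ES+\frac{1+\log h}n\,\mathbb EM .
$$

*Proof.* For a node $i$ active at time $s$, and any $t\ge s$, define

$$
c_{s,t}^i=\prod_{r=1}^{t-s}\Big(1-\frac1{\min\{a_s^i+r,h\}}\Big).
$$

This weight is $\mathcal F_{s-1}$-measurable. It is at most $(1-1/h)^{t-s}$, with equality when $a_s^i>h$; here $0^0=1$. Thus $\sum_{t\ge s}(c_{s,t}^i)^2\le h$. If $a=a_s^i\le h$, then $c_{s,s+r}^i=a/(a+r)$ while $a+r\le h$, so

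$$
\sum_{t\ge s}(c_{s,t}^i)^2\le1+a^2\Big(\frac1a-\frac1h\Big)+\frac{a^2}{h^2}\,h\le2a. \tag{A.13}
$$

Take $Z_s=\frac1n\sum_{i:a_s^i>h}\delta_s^i$. For every $1\le t\le T$, define the following sums, restricted to $s\in I_v$ and to nodes active at $s$:

$$
E_t^{(1)}=\frac1n\sum_{s\le t}\sum_ic_{s,t}^i(1-\beta_s^i)\varphi_s^i,\qquad
E_t^{(2)}=\frac1n\sum_{s\le t}\ \sum_{i:a_s^i\le h}\frac{c_{s,t}^i}{a_s^i}\delta_s^i,
$$

$$
E_t^{(3)}=\frac1h\sum_{s\le t}(1-1/h)^{t-s}\theta_sZ_s .
$$

If $\theta_t=1$, then $\theta_s=1$ at all earlier times of the phase, and (A.11) gives $\bar e_t=E_t^{(1)}+E_t^{(2)}+E_t^{(3)}$.

In each of the first two sums, the weights and restrictions are predictable, and the noises are conditionally centered and independent across nodes. The summands are therefore orthogonal in $L^2$. By (A.12) and (A.13),

$$
\sum_t\mathbb E\|E_t^{(1)}\|^2\le\frac{4hL^2}n\,\mathbb ES,\qquad
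\sum_t\mathbb E\|E_t^{(2)}\|^2\le\frac{\mathbb EM}n\sum_{a=1}^h\frac2a\le\frac{2(1+\log h)}n\,\mathbb EM .
$$

For the third sum, split $\theta_sZ_s$ into a martingale difference and the conditional mean $\mathbb E_{s-1}[\theta_sZ_s]$. Use orthogonality for the first part. For the second, use Young's inequality with a kernel of mass one. By Lemma A.5 and (A.9),

$$
\sum_t\mathbb E\|E_t^{(3)}\|^2\le\frac2h\,\mathbb E\sum_s\theta_s\|Z_s\|^2+2\,\mathbb E\sum_s\|\mathbb E_{s-1}[\theta_sZ_s]\|^2\le\frac{8Aq}{hn^2}+\frac{6\,\mathbb EM}n .
$$

Finally, inactive nodes have $u_t^i=0$ and $y_t^i=x_0$, so

$$
\bar u_t-G_t=\bar e_t+\frac1n\sum_i\big(\nabla f_i(y_t^i)-\nabla f_i(\bar y_t)\big)-\frac1n\sum_{i\text{ inactive}}\nabla f_i(x_0).
$$

The last term has norm at most $G_{\rm init}$ and is present in at most $d$ rounds. Hence

$$
\mathcal E\le3\sum_t\theta_t\|\bar e_t\|^2+3L^2S/\omega^2+3dG_{\rm init}^2\mathbf 1_v .
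$$

Substituting the three bounds above completes the proof. ∎

**Lemma A.7** (Tracking budget).

$$
\mathbb E\sum_t\theta_t|w_t-\bar u_t|^2\lesssim\frac1{\omega^2}\Big[\Big(G_{\rm init}^2+\frac A{nh^2}\Big)q+L^2\,\mathbb ES+\mathbb EM\Big].
$$

*Proof.* The times with $\theta_t=1$ form an initial segment of the phase. Project the tracker recursion (A.3) by $\mathrm{Id}-J$ and apply Young's inequality on that segment:

$$
\sum_t\theta_t|w_t-\bar u_t|^2\le\omega^{-2}\sum_t\theta_t|u_t-u_{t-1}|^2 .
$$

During the phase, every node satisfies

$$
u_t^i-u_{t-1}^i=(e_t^i-e_{t-1}^i)+\big(\nabla f_i(y_t^i)-\nabla f_i(y_{t-1}^i)\big)+\mathbf 1\{a_t^i=1\}\nabla f_i(x_0).
$$

The squared norms of the last two terms, averaged over nodes and summed over time, are at most $4L^2S$ and $G_{\rm init}^2\mathbf 1_v$.

For the first term, convexity in (A.11) gives

$$
\beta_t^i\|e_t^i\|^2\le\beta_t^i\|e_{t-1}^i\|^2-(\beta_t^i)^2\|e_{t-1}^i\|^2+\|\zeta_t^i\|^2 .
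$$

The error is zero before activation, and $\beta_t^i$ is nonincreasing afterward. Telescoping gives $\sum_t\theta_t\|\beta_t^ie_{t-1}^i\|^2\le\sum_t\theta_t\|\zeta_t^i\|^2$. Since $e_t^i-e_{t-1}^i=\zeta_t^i-\beta_t^ie_{t-1}^i$, we obtain

$$
\sum_t\theta_t|e_t-e_{t-1}|^2\le4\sum_t\theta_t|\zeta_t|^2 .
$$

Now use $(\beta_t^i)^2\le(a_t^i)^{-2}+h^{-2}$ and $\sum_{a\ge1}a^{-2}\le2$. Together with (A.12), Lemma A.5, and (A.9), these give

$$
\mathbb E\sum_t\theta_t|\zeta_t|^2\le8L^2\,\mathbb ES+4\,\mathbb EM+\frac2{h^2}\Big(\frac{4Aq}n+2\,\mathbb EM\Big).\qquad∎
$$

**Lemma A.8** (Descent budget). *Almost surely,*

$$
\Gamma\lesssim(\Delta_0/\alpha+G_{\rm init}^2)\mathbf 1_v+\mathcal E+(L/\alpha+L^2)S .
$$

*Proof.* Assume the phase is nonempty. We have $\bar y_{\tau_0+1}=x_0$, and $\bar y_{t+1}=\bar y_t-\alpha\bar u_t$ for $\tau_0<t<\tau$. Smoothness and $\|\bar u_t\|\le|w_t|$ give

$$
F(\bar y_{t+1})\le F(\bar y_t)-\frac\alpha2\|G_t\|^2+\frac\alpha2\|\bar u_t-G_t\|^2+\frac{L\alpha^2}2|w_t|^2 .
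$$

Since $\theta_t=1$ at these times, $\sum_{\tau_0<t<\tau}\|G_t\|^2\le2\Delta_0/\alpha+\mathcal E+LS/\alpha$. If the phase has one round, then $\|G_\tau\|\le G_{\rm init}$. Otherwise $\|G_\tau\|^2\le2\|G_{\tau-1}\|^2+2L^2S$. ∎

The next lemma accounts for all local iterates, including those of nodes that have not yet heard of a restart. We restore the subscript $v$ and put

$$
\Phi_v=\Gamma_v+L^2(d/\omega^2+d^2)S_v+(dG_{\rm init}^2+md^3L^2\eta^2)\mathbf 1_v .
$$

**Lemma A.9** (From phases to local iterates). *Almost surely,*

$$
\sum_{t=1}^T\frac1n\sum_i\|\nabla F(x_t^i)\|^2\lesssim\sum_v\Phi_v .
$$

*Proof.* By smoothness and Lemma A.3, the pairs $(t,i)$ with $v_t^i=v_t^*=v$ contribute at most $2\Gamma_v+2L^2S_v/\omega^2$.

Consider a pair with $v':=v_t^i<v_t^*$. Let $\tau$ be the last time with $v_\tau^*\le v'$. Since $v_1^*=(0,0)$, we have $1\le\tau<t$, and $\tau$ ends the phase of $v:=v_\tau^*$. By (A.1), $t\le\tau+d$. We charge the pair to this phase.

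Apply (A.4) to the level-$v'$ view with $s=\tau$. If $v'>v$, that view is blank at time $\tau$. If $v'=v$, it is the final view $y_\tau$ of the phase. In both cases,

$$
\|\nabla F(x_t^i)\|^2\le3\Big(G_{\rm init}^2+\|G_\tau\|^2+L^2\|(\widetilde W^{t-\tau}y_\tau)^i-\bar y_\tau\|^2+md^2L^2\eta^2\Big),
$$

where $y_\tau$ and $G_\tau$ refer to level $v$. The total charge to the phase is therefore at most

$$
3d\big(G_{\rm init}^2+\|G_\tau\|^2+L^2C_\tau+md^2L^2\eta^2\big),
$$

and $C_\tau\le S_v/\omega^2$.

It remains to bound $d\|G_\tau\|^2$. Set $\bar y_t=x_0$ for all $t\le\tau_0$. For $0\le r<d$, Cauchy–Schwarz gives $\|\bar y_\tau-\bar y_{\tau-r}\|^2\le rS_v$. Hence $\|G_\tau\|^2\le2\|G_{\tau-r}\|^2+2L^2dS_v$. Summing over $r$ yields

$$
d\|G_\tau\|^2\le2\Gamma_v+2dG_{\rm init}^2+2L^2d^2S_v .\qquad∎
$$

### A.3 Proof of the Main Convergence Theorem

Put $b_0=\mu s_0^2$ and

$$
Y_v=\mathbb E\Big[\Phi_v+\sum_t\theta_t|w_t|^2\Big].
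$$

Lemmas A.9 and A.2 give

$$
\mathcal G_T\lesssim G_{\rm init}^2+\sum_vY_v,\qquad q_{(k,l+1)}\le\frac{Y_{(k,l)}}{b_02^k8^l}. \tag{A.14}
$$

**The cost of one level.** Since $\bar w_t=\bar u_t$,

$$
\sum_t\theta_t|w_t|^2\le2\Gamma+2\mathcal E+\sum_t\theta_t|w_t-\bar u_t|^2 .
$$

Lemmas A.6–A.8 therefore imply

$$
\begin{aligned}
Y_v\lesssim{}&\Big(\frac{\Delta_0}\alpha+\frac A{hn^2}\Big)q+\Big(\frac L\alpha+\frac{L^2h}n\Big)\mathbb ES\\
&+\Big((d+\omega^{-2})G_{\rm init}^2+\frac A{\omega^2nh^2}+md^3L^2\eta^2\Big)q+L^2\Big(\frac d{\omega^2}+d^2\Big)\mathbb ES\\
&+\Big(\frac{1+\log h}n+\frac1{\omega^2}\Big)\mathbb EM .
\end{aligned} \tag{A.15}
$$

By (4), (A.5), and the definition of $\kappa$, the terms of the first line satisfy

$$
\frac{\Delta_0}\alpha\le\kappa b_02^k4^l,\qquad\frac A{hn^2}=\mu b_02^k,\qquad\frac L\alpha\mathbb ES\le\kappa b_02^lq,\qquad\frac{L^2h}n\mathbb ES\le\kappa^3b_02^{k-l}q .
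$$

For the second line, use $A/(nh^2)=\mu s_0^22^{-k}$, $\;\mathbb ES\le\mu\eta^2q$, and $\mu\le\min\{m,\kappa\}$. That line is then $\lesssim R_\sigma q$.

For the third line, $(1+\log h)/n\le\mu+2k$. By Lemma A.4, that line is

$$
\lesssim(k+1)R_\sigma q+(k+1)2^{-(k+l)/2}\Lambda L\eta\sqrt{\mu\mathcal V_T(\sigma)} .
$$

Whenever $(k+1)R_\sigma\le b_02^k4^l$, the term $(k+1)R_\sigma q$ is at most $\kappa b_02^k4^lq$. Also $q_{(k,l)}\le p_k\le1$. So there is an absolute constant $c_1\ge1$ with

$$
Y_{(k,l)}\le c_1\big(\kappa b_02^k4^lq_{(k,l)}+r_{k,l}\big), \tag{A.16}
$$

where

$$
\begin{aligned}
r_{k,l}={}&\kappa^3b_02^{k-l}p_k+(k+1)R_\sigma\,\mathbf 1\{(k+1)R_\sigma>b_02^k4^l\}\\
&+(k+1)2^{-(k+l)/2}\Lambda L\eta\sqrt{\mu\mathcal V_T(\sigma)} .
\end{aligned}
$$

**Summation over $l$.** Let $l_*$ be the least integer with $2^{l_*}\ge8c_1\kappa$. For $l\ge l_*$, (A.14) and (A.16) give

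$$
Y_{(k,l+1)}\le4c_1\kappa2^{-l}Y_{(k,l)}+c_1r_{k,l+1}\le\tfrac12Y_{(k,l)}+c_1r_{k,l+1} .
$$

For $l\le l_*$, use (A.16) with $q_{(k,l)}\le p_k$, and note that $\sum_{l\le l_*}4^l\lesssim\kappa^2$. The sum $\sum_lY_{(k,l)}$ is finite, so we may add these inequalities and absorb half of it:

$$
\sum_lY_{(k,l)}\lesssim\kappa^3b_02^kp_k+\sum_lr_{k,l}. \tag{A.17}
$$

**Summation over $k$.** Put $U=\mathcal V_T/(\mu^3n^2s_0^2)$. By (A.6), splitting the sum at $2^k=U^{1/3}$,

$$
\sum_k2^kp_k\le1+\sum_{k\ge1}2^k\min\{1,8^{1-k}U\}\lesssim1+U^{1/3}.
$$

Moreover, $b_0U^{1/3}=s_0^{4/3}(\mathcal V_T/n^2)^{1/3}$. This bounds the first term of (A.17) and the first term of $r_{k,l}$.

For the second term of $r_{k,l}$, note that $R_\sigma\ge b_0$ and $k+1\le2\cdot2^{k/2}$. The indicator therefore requires $2^{k/2}4^l<2R_\sigma/b_0$, so both $k+1$ and $l+1$ are $\lesssim\log(2R_\sigma/b_0)$. These terms sum to $\lesssim R_\sigma\log^3(2R_\sigma/b_0)$.

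For the third term, $\sum_{k,l}(k+1)2^{-(k+l)/2}$ is an absolute constant. Altogether,

$$
\sum_vY_v\lesssim\kappa^3s_0^{4/3}(\mathcal V_T/n^2)^{1/3}+C_\sigma+\Lambda L\eta\sqrt{\mu\mathcal V_T(\sigma)} .
$$

Since $G_{\rm init}^2\lesssim C_\sigma$, (A.14) proves Theorem 1. ∎

### A.4 Noise Regimes

*Proof of Corollary 1.* Each part combines (3) with (5).

1. Take $\sigma=\sup_{i,x}\varsigma_i(x)$, so that $\mathcal V_T(\sigma)=0$.
2. Take $\sigma=\sigma_0$. Use $\mathcal V_T(\sigma_0)\le\mathcal V_T$ and $\mathcal V_T^{1/3}\le1+\mathcal V_T^{1/2}$.
3. The same choice gives $\sup_T\mathcal G_T<\infty$. The iterates do not depend on $T$, so monotone convergence gives $\sum_t\|\nabla F(x_t^i)\|^2<\infty$ almost surely for each $i$.
4. Apply (5) with $\sigma'=\sigma+B\|\nabla F(x_0)\|\ge\sigma_0$. Then $\mathcal V_T\le2\sigma^2T+2B^2\mathcal G_T$ and $\mathcal V_T(\sigma')\le B^2\mathcal G_T$. For an absolute constant $c$ and some $C'$ independent of $T$,
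$$
\mathcal G_T\le c\,\kappa^3s_0^{4/3}(\sigma^2T/n^2)^{1/3}+C'\big(1+\mathcal G_T^{1/3}+\mathcal G_T^{1/2}\big).
$$
The last term is at most $\mathcal G_T/2+C''$, with $C''$ independent of $T$. Since $\mathcal G_T<\infty$, rearranging proves the claim. ∎

## B PROOFS OF THE LOWER BOUNDS

In both parts, all nodes have the same objective and sampling law, and $x_0=0$.

### B.1 Bounded Variance

We use Theorem 3 of Arjevani et al. (2023) in the following form. There are absolute constants $c,c'>0$ with this property. Let $L,\Delta,\sigma>0$ and $\varepsilon\le c'\sqrt{L\Delta}$. Consider a randomized algorithm that queries each fresh sample at a fixed finite number of points and uses fewer than $cL\Delta\sigma/\varepsilon^3$ samples, counting its output as a final query. In sufficiently high dimension, there are an objective with gap at most $\Delta$ and an unbiased, $L$-mean-square-smooth oracle with variance at most $\sigma^2$ for which $\mathbb E\|\nabla F(x_{\rm out})\|>\varepsilon$.

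*Proof of Theorem 2(a).* One machine can simulate the network with $2nT+1\le3nT$ samples. Set $\sigma^2=V/T$ and $\varepsilon=c''(L\Delta\sigma/(nT))^{1/3}$, where $c''\le c'$ and $3(c'')^3<c$. The condition on $V$ gives $\varepsilon\le c'\sqrt{L\Delta}$, and $3nT<cL\Delta\sigma/\varepsilon^3$. The cited theorem therefore applies. Its instance has $\mathcal V_T\le\sigma^2T=V$, and

$$
\varepsilon^2=(c'')^2(L\Delta)^{2/3}(V/n^2)^{1/3}/T .\qquad∎
$$

### B.2 No Uniform Variance Bound

*Proof of Theorem 2(b).* Take $T$ large enough that $\varepsilon:=4C/\sqrt T\le1$, and put $r=1/(2\varepsilon)$. Define $F_0$ by

$$
F_0(0)=0,\qquad F_0'(x)=-\min\{\varepsilon,(r+\varepsilon-x)_+\}.
$$

This function is $1$-smooth and has gap $\varepsilon r+\varepsilon^2/2\le1$. With exact gradients $\mathcal V_T=0$, so the assumed guarantee gives $\mathbb E|F_0'(x_{\rm out})|\le\varepsilon/4$. Since $|F_0'|=\varepsilon$ on $(-\infty,r]$, we have $\mathbb P(x_{\rm out}>r)\ge3/4$.

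Now let $\xi$ be Bernoulli with mean $\pi=1/(8nT)$, and consider the oracle

$$
g(x;\xi)=F_0'(x)+\frac\xi{\sqrt\pi}\min\{x_+,r\}.
$$

It is unbiased for $F_1(x)=F_0(x)+\sqrt\pi\int_0^x\min\{s_+,r\}\,ds$. Since $F_1\ge F_0$ and $F_1(0)=0$, the gap is at most one. Minkowski's inequality gives mean-square smoothness with $L=2$. The variance is zero at $0$ and at most $r^2$ everywhere, so $\mathcal V_T\le Tr^2=T^2/(64C^2)$.

With probability at least $3/4$, all $2nT$ samples equal zero. On that event, the run agrees with the exact-gradient run on $F_0$ that uses the same internal randomness. Thus $x_{\rm out}>r$ with probability at least $1/2$. For $x>r$ we have $F_1'(x)\ge\sqrt\pi\,r-\varepsilon$. The assumed guarantee for $F_1$ now implies

$$
\frac12\Big(\frac1{8C\sqrt{8n}}-\frac{4C}{\sqrt T}\Big)\le\frac C{\sqrt T}\Big(1+\Big(\frac{T^2}{64C^2}\Big)^a\Big).
$$

If $a<1/4$, the right side tends to zero as $T\to\infty$, while the left side has a positive limit. Hence $a\ge1/4$. ∎

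## C RELATIONSHIP TO EXISTING ANALYSES

### C.1 Borrowed Ideas and New Steps

The STORM error recursion, the tracking estimates, and the descent inequality are standard. Raising a geometric level with probability inversely proportional to its threshold resembles approximate counting (Morris, 1978). Recovering a network sum from an extremum of local random variables is the idea of Mosk-Aoyama & Shah (2008). Restarts after a failed variance test appear in SGDA-B (Xu et al., 2024). Lemma A.4 is a discrete form of Agmon's inequality, and Appendix B.2 uses a rare-event oracle in the spirit of Arjevani et al. (2023).

Anonymous (2026) uses bounded noise to compare the scales of different nodes and to control the proxy increments. Here the blank views of Lemma A.1 make a scale comparison unnecessary. Lemma A.5 controls both the variance and the selection bias before an alarm using only second moments.

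### C.2 Scope and Comparison Units

Theorem 1 concerns Algorithm 1, and we do not claim the same rate for the algorithm behind (1). In both results, $\mathcal V_T$ is evaluated along the method's own trajectory. Corollary 1(4) gives a comparison that depends only on the problem.

The lower bounds address the bounded-variance and finite-initial-variance classes. We make no optimality claim for the smaller class with almost surely bounded noise. Without a uniform variance bound, $\mathcal V_T$ can be large enough to make (5) uninformative. Appendix B.2 shows that every admissible method with an $O(T^{-1/2})$ noiseless rate has such instances.

We have not optimized the network factor $\Lambda$ or the cost $\kappa^3$ of untuned hyperparameters. For one node and a uniform variance bound, Jiang (2026) has a better untuned dependence on $L$ and $\Delta_0$. That result concerns one validated point and gives neither a trajectory-variance bound nor a decentralized guarantee.
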